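# The error of cluster validation by prediction strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction strength selects the largest number of clusters on which two parts of the data agree to within a tolerance, on average over random splits. We show that for exact $k$-means, with a fixed tolerance and a fixed number of folds, every $k$ passes with probability bounded away from zero. This holds for every distribution with a density and finite variance, however many splits are averaged. In particular, the bound $2/3+o_p(1)$ stated by Tibshirani, Walther, Botstein and Brown for separated uniform balls is false. For that model, with small tolerance and a bounded range of $k$, we determine the exponent of the limiting error probability up to constants, jointly in the tolerance, the number of splits and the test fraction. Consistency then holds exactly when the number of splits diverges and the test fraction vanishes. Finally, for the uniform law on a circle, a fixed number of folds and a growing range of $k$, the selected number tends to infinity.

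## 1 Introduction

A common way to choose the number of clusters is to ask which clusterings can be reproduced. Prediction strength does this by cross-validation. It was proposed by Tibshirani, Walther, Botstein & Brown (2001), cited below as TWBB, and published in revised form by Tibshirani & Walther (2005). Theorem 1 of TWBB concerns $k_0$ well separated uniform balls. It states that the score $\mathrm{ps}(k)$ tends to one at $k_0$ and is at most $2/3+o_p(1)$ for $k_0<k\le M$. The argument rests on symmetry: a surplus center cuts a ball in a random direction.

Later work has clarified the role of symmetry. Ben-David, von Luxburg & Pál (2006) showed that the expected disagreement between clusterings of independent samples vanishes if the population optimum is unique, and persists under symmetric ties. Ben-David, Pál & Simon (2007) treated all ties for finitely supported laws, and Shamir & Tishby (2008) found the rate in the unique case. Ties are thus regarded as the situation in which stability does reject a wrong $k$. These results concern fresh samples, however. The survey of von Luxburg (2010) sets aside the reuse of one sample, and takes stability scores to be concentrated about their means.

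In this paper we study the score computed from one sample, and find that ties do not ensure rejection. A sample breaks a tie by an amount of order $n^{-1/2}$, and its two halves inherit this preference. With positive probability the preference is so strong that nearly all splits agree. We show that this obstruction is present for every law with a density and finite variance, and we find its size in the model of TWBB. There, for small $\epsilon$, exhaustive $r$-fold cross-validation with threshold $1-\epsilon$ has limiting error probability $\exp\{-\Theta(r/\epsilon)\}$.

Some of the ideas have precedents. Bühlmann & Yu (2002) found random limits for bagged decisions at a tie. Shao (1993) and Politis & Romano (1994) obtained consistency from vanishing sampling fractions. Lower bounds from local perturbations appear in Leeb & Pötscher (2006) and, for black-box tests of algorithmic stability, in Kim & Barber (2021). The last authors perturb the algorithm as well as the distribution, while here the algorithm is fixed.

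Section 2 gives definitions and standard facts. Section 3 proves the general lower bound. In Section 4 we derive the limit law of prediction strength, and in Section 5 we apply it to the circle. Section 6 proves matching bounds for separated balls.

## 2 Prediction strength of $k$-means

The data are $n$ independent observations from a law $P$ on $\mathbf R^d$. **Throughout, $P$ has finite second moment and gives no mass to any hyperplane.** Clustering means exact $k$-means, with ties broken by a fixed rule.

Split the data into a training set and a test set, and cluster each. Let $n_{jl}$ count the points of test cluster $j$ that are nearest to training center $l$, and let $n_j=\sum_l n_{jl}$. The score of the split is
$$\min_j\ \frac{\sum_l n_{jl}(n_{jl}-1)}{n_j(n_j-1)}.\tag{1}$$
Clusters with fewer than two points may be given any value in $[0,1]$. The prediction strength $\mathrm{ps}(k)$ is the average of (1) over splits chosen independently of the data. We study
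$$\hat k=\max\{k\le M:\ \mathrm{ps}(k)\ge 1-\epsilon\},\qquad 0<\epsilon<1.$$
TWBB recommend $\epsilon$ between 0.1 and 0.2.

A *codebook* $c$ is a set of at most $k$ centers, and $\rho$ denotes Hausdorff distance between codebooks. Put
$$f_c(x)=\max_{a\in c}\,(2a\cdot x-|a|^2).$$
Then $k$-means maximizes the sample mean of $f_c$. Let $\mathcal M=\mathcal M_k$ be the set of maximizers of $Pf_c=\int f_c\,dP$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. A *white noise* $Z$ is the centered Gaussian process on $L^2(P)$ with covariance $\langle f,g\rangle$, and $Z(c)$ means $Z(f_c)$.

We use two groups of known facts.

**(F1)** (Graf & Luschgy 2000, Section 4.) The set $\mathcal M$ is nonempty and compact. Each member has $k$ centers, its Voronoi cells have positive mass, and each center is the mean of its cell. If $Q_j\to P$ weakly and in second moment, optimal codebooks for $Q_j$ approach $\mathcal M$.

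**(F2)** (van der Vaart & Wellner 1996, Sections 2.2, 2.5, 2.6, 2.14 and A.2.) Consider a class of functions, each affine on the pieces cut from the support by some $N_0$ hyperplanes. It is a VC-subgraph class. If it has an envelope $F\in L^2(Q)$, it is $Q$-Donsker, and the empirical law $Q_N$ of $N$ observations satisfies
$$E\sup_f|(Q_N-Q)f|\le C\|F\|_{L^2(Q)}/\sqrt N .$$
If $|f|\le b$ and $\|f\|\le\sigma\le b/2$ throughout the class, then
$$E\sup_f|Z(f)|\le C\sigma\sqrt{\log(b/\sigma)},$$
and the supremum exceeds its mean by $\sigma\sqrt{2x}$ with probability at most $2e^{-x}$. Here $C$ depends only on $N_0$ and $d$.

The map $c\mapsto f_c$ is continuous into $L^2(P)$, and it is one-to-one on $\mathcal M$. Indeed, suppose $f_c=f_{c'}$ almost everywhere. Each cell of $c$ meets some cell of $c'$ in positive mass. The corresponding affine functions then agree on a set lying in no hyperplane, so the two centers coincide.

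The population version of (1) is
$$s(c,c')=\min_{A}\sum_{A'}P(A'\mid A)^2,$$
where $A$ and $A'$ range over the cells of $c$ and $c'$. It is continuous near $\mathcal M\times\mathcal M$, and $s(c,c)=1$. By (F1) and the uniform law of large numbers for polyhedra, as both parts of the split grow,
$$\text{score}=s(\hat c_{te},\hat c_{tr})+o_p(1).\tag{2}$$

## 3 A lower bound for every distribution

The first result allows any number of splits, arranged in any way.

**Theorem 1.** *Fix $k\ge2$ and $\epsilon\in(0,1)$. There are constants $C$ and $m_0$, depending only on $P,k,\epsilon$, with the following property. If every training set and test set has at least $m\ge m_0$ points, then*
$$\Pr\{\mathrm{ps}(k)\ge1-\epsilon\}\ \ge\ \tfrac14\exp(-Cn/m).$$

In $r$-fold cross-validation $n/m$ is bounded. So whichever $k_0<M$ is regarded as true, $\Pr(\hat k>k_0)$ stays away from zero. Taking $k=k_0+1$ and $\epsilon<1/3$ disproves the second assertion of Theorem 1 of TWBB, for every $d$ and $k_0$.

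**Proof:** Let $c^*$ maximize $\|f_c\|$ over $\mathcal M$. For every other $c\in\mathcal M$,
$$\langle f_{c^*},f_{c^*}-f_c\rangle\ge\tfrac12\|f_{c^*}-f_c\|^2>0 .$$
Choose an open neighborhood $U$ of $c^*$ with $s\ge1-\epsilon/8$ on $U\times U$. The left side above has a positive lower bound on the compact set $\mathcal M\setminus U$.

Truncate $f_{c^*}$ at a high level, subtract its mean and rescale. Since $P(f_{c^*}-f_c)=0$ on $\mathcal M$, this gives a bounded function $h$ with $Ph=0$ and
$$\langle h,f_{c^*}-f_c\rangle>1$$
on $\mathcal M\setminus U$. The inequality persists on a bounded open neighborhood $V$ of that set. If the set is empty, take $h=0$ and $V=\emptyset$.

Define $dQ=(1+th/\sqrt m)\,dP$, where $t$ is fixed below. For large $m$ this is a probability law with $Q\le2P$, and
$$Q(f_{c^*}-f_c)\ge t/\sqrt m\qquad(c\in V).$$
Let $\hat c$ be the $k$-means codebook of $N\ge m$ observations from $Q$. If $\hat c\in V$, then $\sup_{c\in V}|(Q_N-Q)(f_{c^*}-f_c)|\ge t/\sqrt m$. By (F2) this has probability at most $K/t$, where $K$ does not depend on $t$, $m$ or $N$.

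As $m\to\infty$, $Q_N$ tends to $P$ weakly and in second moment, in probability and uniformly in $N\ge m$. Hence $\hat c\in U\cup V$ with probability tending to one, and (2) also holds under $Q$. Take $t=16K/\epsilon$. For $m\ge m_0$ we obtain
$$E_Q\{1-\mathrm{ps}(k)\}\le\epsilon/8+2K/t+\epsilon/4=\epsilon/2.$$
So the event $\mathcal E=\{\mathrm{ps}(k)\ge1-\epsilon\}$ has probability at least $1/2$ under $Q$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le \Pr(\mathcal E)\,(1+t^2\|h\|^2/m)^n.\qquad\square$$

The last step applies to any event. Suppose a rule accepts $k$ with probability at least $1/2$ under every law whose expected score, at these sample sizes, is at least $1-\epsilon/2$. Then it obeys the same lower bound under $P$. A better estimate of the expected score therefore cannot remove the error.

## 4 Effects of reusing the sample

From now on we average over $B_n$ independent, uniformly chosen splits with test size $m_n\le n/2$. The value $B_n=\infty$ denotes the average over all splits, which is the limit of repeated cross-validation. We assume
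$$m_n\to\infty,\qquad n/m_n\to r\in[2,\infty],\qquad B_n\to B\in\{1,2,\ldots,\infty\}.\tag{3}$$

Put $\alpha=1/r$, and let $W,W_1,W_2,\ldots$ be independent white noises. The first represents the sample and the others represent the splits. Define
$$u_b=\arg\max_{\mathcal M_k}\big(\sqrt\alpha\,W+\sqrt{1-\alpha}\,W_b\big),\qquad
v_b=\arg\max_{\mathcal M_k}\big(\sqrt{1-\alpha}\,W-\sqrt\alpha\,W_b\big).$$
These maximizers are almost surely unique, because the processes are continuous and Gaussian with nondegenerate increments (Kim & Pollard 1990, Lemma 2.6). Set
$$\Psi_k=\frac1B\sum_{b=1}^B s(u_b,v_b)\quad(B<\infty),\qquad
\Psi_k=E\{s(u_1,v_1)\mid W\}\quad(B=\infty).$$

**Theorem 2.** *Under (3), for fixed $M$, the vector $(\mathrm{ps}(k))_{k\le M}$ converges in distribution to $(\Psi_k)_{k\le M}$.*

**Proof:** First let $B<\infty$. By (F2), the standardized empirical processes of the $2B$ subsamples are asymptotically tight on a neighborhood of each $\mathcal M_k$. Given the splits, the processes for index sets $J,J'$ have correlation $|J\cap J'|/\sqrt{|J||J'|}$. For different splits this tends in probability to $\alpha$ for two test sets, to $1-\alpha$ for two training sets, and to $\sqrt{\alpha(1-\alpha)}$ for one of each. Within a split it is zero.

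These are the correlations of the processes defining $u_b$ and $v_b$. The Lindeberg theorem gives joint convergence to the centered versions of those processes. Centering does not affect their maximizers, since $Pf_c$ is constant on $\mathcal M$.

If a subsample has empirical process $\mathbb G$ and codebook $\hat c$, optimality gives $\mathbb Gf_{\hat c}\ge\max_{\mathcal M}\mathbb Gf_c$. Also $\hat c$ approaches $\mathcal M$. By asymptotic equicontinuity and the argmax theorem, the test and training codebooks converge jointly to $(u_b,v_b)_{b\le B}$. Now apply (2).

Next let $B=\infty$. Given the data, the scores of random splits are independent and identically distributed in $[0,1]$. So $\mathrm{ps}(k)$ differs from an average of $B'\le B_n$ of them by at most $1/B'$ in mean square. The same holds for $\Psi_k$, given $W$. Let $n\to\infty$ and then $B'\to\infty$. $\square$

This locates the gap in the proof of TWBB. In passing from their (10) to their (11), they replace the average over splits by $E\,s(u_1,v_1)$. The correct limit is the conditional expectation given $W$.

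The following change of measure will give our remaining lower bounds. For $r<\infty$ and $g\in L^2(P)$, let $\Pr_g$ be the law under which $W(f)$ has mean $\sqrt r\,\langle g,f\rangle$. The likelihood ratio has second moment $\exp(r\|g\|^2)$, so for every event $\mathcal E$,
$$\Pr(\mathcal E)\ge \Pr\nolimits_g(\mathcal E)^2\exp(-r\|g\|^2).\tag{4}$$
In particular, by Markov's inequality,
$$E_g(1-\Psi_k)\le\epsilon/2\quad\Longrightarrow\quad\Pr(\Psi_k>1-\epsilon)\ge\tfrac14\exp(-r\|g\|^2).\tag{5}$$

Under $\Pr_g$, the two processes of a split are independent white noises plus the drifts $\langle g,f_c\rangle$ and $\sqrt{r-1}\,\langle g,f_c\rangle$. Suppose $c^*$ maximizes $\langle g,f_c\rangle$ over $\mathcal M$. Then each of $c=u_b$ and $c=v_b$ satisfies, with its own white noise $Z$,
$$\langle g,f_{c^*}-f_c\rangle\le Z(c)-Z(c^*).\tag{6}$$

## 5 An example with a growing range of $k$

The constant in Theorem 1 may be large, so one might hope that the error is always rare. It can in fact be almost certain, even when the expected scores behave as TWBB predict.

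**Theorem 3.** *Let $P$ be uniform on the unit circle in $\mathbf R^2$, and assume (3) with $r<\infty$. Then $E\,\mathrm{ps}(k)\to2/3$ for each $k\ge3$. Nevertheless, if $M=M_n\to\infty$ with $M_n\le m_n$, then $\hat k\to\infty$ in probability for every $\epsilon\in(0,1)$.*

**Proof:** A set $A$ of mass $p$ has $|\int_Ax\,dP|\le\sin(\pi p)/\pi$, with equality only for an arc. So an optimal codebook with cell masses $p_j$ has $Pf_c\le\pi^{-1}\sum_j\psi(\pi p_j)$, where
$$\psi(x)=\frac{\sin^2x}{x}=\int_0^1\sin(2xt)\,dt.$$
This function is strictly concave on $[0,\pi/2]$, increasing on $[0,\pi/3]$ and decreasing on $[\pi/2,\pi]$. For $k\ge3$ its tangent at $\pi/k$ therefore lies strictly above it at all other points of $[0,\pi]$. Hence the optimal cells are $k$ equal arcs, and $\mathcal M_k$ consists of the rotations $c_\phi$ of a regular polygon.

We have $s(c_\phi,c_{\phi'})=1-2y(1-y)$, where $y$ is the fractional part of $k(\phi-\phi')/2\pi$. Since $u_1$ and $v_1$ are independent and uniform, $E\Psi_k=2/3$.

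In the angular coordinate $\vartheta$, direct integration gives
$$f_{c_\phi}(\vartheta)=a_k+b_k\sum_{j\ge1}(-1)^{j+1}\frac{k^2-1}{j^2k^2-1}\cos jk(\vartheta-\phi),\qquad b_k>0.$$
The $j$th coefficient in the sum has modulus at most $j^{-2}$. Thus $E\sup_\phi|Z(c_\phi)-Z(c_0)|\le Cb_k$, with $C$ absolute.

Take $g=t\cos k\vartheta$, for which $\langle g,f_{c_0}-f_{c_\phi}\rangle=\frac12tb_k(1-\cos k\phi)$. By (6), both maximizers satisfy $E_g(1-\cos k\phi)\le C/t$. Hence $E_g(1-\Psi_k)\le C/\sqrt t$. Choosing $t$ large, (5) gives $\Pr(\Psi_k>1-\epsilon)\ge p>0$, with $p$ independent of $k$.

So $\Psi_k>1-\epsilon$ for infinitely many $k$ with probability at least $p$. But $\Psi_k$ depends only on the Fourier coefficients of the white noises at frequencies at least $k$, and different frequencies are independent. By Kolmogorov's zero–one law the probability is one. Finally, Theorem 2 gives, for fixed $K<K'$,
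$$\liminf_n\Pr(\hat k>K)\ge\Pr\Big(\max_{K<k\le K'}\Psi_k>1-\epsilon\Big),$$
and the right side tends to one as $K'\to\infty$. $\square$

## 6 Asymptotic error for separated balls

We now take the model of TWBB. The law $P$ is the equal mixture of uniform laws on $k_0\ge1$ unit balls $S_1,\ldots,S_{k_0}$ in $\mathbf R^d$, $d\ge2$. The centers $z_i$ are at least 4 apart, and $M>k_0$ is fixed. Define
$$\eta=\epsilon\max(1,B/r),\qquad I=B\log(1+1/\eta)\qquad(B<\infty),$$
and $I=r/\epsilon$ for $B=\infty$.

**Theorem 4.** *There are positive constants $\epsilon_0,\gamma,C$, depending only on $P$ and $M$, such that under (3), for all $\epsilon\le\epsilon_0$,*
$$e^{-CI}\le\liminf_n\Pr(\hat k>k_0)\le\limsup_n\Pr(\hat k\ne k_0)\le e^{-\gamma I}.$$
*Thus, for such $\epsilon$ and any test sizes with $m_n\to\infty$ and $m_n\le n/2$, the estimate $\hat k$ is consistent if and only if $B_n\to\infty$ and $m_n/n\to0$.*

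The last assertion follows by passing to subsequences, since $I=\infty$ only when $B=r=\infty$. Its "only if" part holds for all $\epsilon$, by monotonicity. The exponent has three regimes, and splits beyond $r/\epsilon$ improve it by at most a constant factor.

| Number of splits | Order of the exponent |
|---|---|
| $B\le r$ | $B\log(1/\epsilon)$ |
| $r\le B\le r/\epsilon$ | $B\log\{1+r/(B\epsilon)\}$ |
| $B\ge r/\epsilon$ | $r/\epsilon$ |

We do not compute $\epsilon_0$, so the upper bound is not claimed at the threshold 0.8 in general. The case $M=k_0+1$, $B=r=\infty$ is more explicit. By Lemma 1 below and symmetry, $\Psi_{k_0+1}$ is then the constant $E\,s(u_1,v_1)$. The score is $1/2$ when different balls are cut, and TWBB bound its mean by $2/3$ when the same ball is cut. Every threshold in $(2/3,1)$ is then consistent.

Below, $\gamma$ and $C$ may change from line to line, but depend only on $P$ and $M$. We first describe the optimal codebooks.

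**Lemma 1.** *For $k\ge k_0$, each $c\in\mathcal M_k$ has all its centers in the interiors of the balls, with at least one in each. Rotating the centers in any ball about $z_i$ preserves optimality. The only member of $\mathcal M_{k_0}$ is $c_0=\{z_1,\ldots,z_{k_0}\}$. The members of $\mathcal M_{k_0+1}$ are obtained from $c_0$ by replacing one $z_i$ by $z_i\pm\mu e$, for any unit vector $e$. Here $\mu$ is the mean absolute value of a coordinate in the unit ball.*

**Proof:** Give each ball mass one. Let $D(l)$ be the optimal sum of squares for one ball with $l\ge1$ centers, so that $D(l)\le D(1)<1$. Put $D(0)=2$.

Divide each cell of $c$ into its intersections with the balls. Call a heaviest part *major* and the others *minor*. If the parts have masses $w_i$ with total $w$, their means are at least 2 apart. The sum of squares between the parts is therefore at least
$$\frac4w\sum_{i<j}w_iw_j\ge2\,(w-\max_iw_i).$$
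Suppose ball $i$ contains $l_i$ major parts, with total within-part sum of squares $T_i$, and has minor mass $\nu_i$. Then the cost of $c$ is at least $\sum_i(T_i+2\nu_i)$.

We claim that $T_i+2\nu_i\ge D(l_i)$, strictly if $l_i\ge1$ and $\nu_i>0$. Only the latter case needs proof. Put the origin at $z_i$ and write $\nu=\nu_i$. Let the major parts have masses $p_j$ and means $a_j$, and let the minor mass have mean $y$. Then $\sum p_ja_j=-\nu y$.

Add the fraction $p_j/(1-\nu)$ of the minor measure to major part $j$. The resulting $l_i$ measures have total sum of squares
$$T_i+\int_{\rm minor}|x|^2-\nu|y|^2+\nu\sum_jp_j|a_j-y|^2
=T_i+\int_{\rm minor}|x|^2+\nu\Big(\sum_jp_j|a_j|^2+\nu|y|^2\Big).$$
This is at least $D(l_i)$. The integral is at most $\nu$ and the last bracket is at most $D(1)<1$, which proves the claim.

Now $\sum l_i=k$. If some $l_i=0$, then some $l_j\ge2$, and moving a center from ball $j$ to ball $i$ strictly lowers $\sum D(l_i)$. For any allocation with all $l_i\ge1$, the cost $\sum D(l_i)$ can be achieved. Optimality therefore forces $l_i\ge1$ and $\nu_i=0$ for all $i$. Each center, being the mean of its cell, is interior to a ball.

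For any codebook with this property, each point of the support is nearest to a center in its own ball. The cost is then a sum over balls, which gives the rotation invariance and the form of $\mathcal M_{k_0}$.

Two optimal centers in one ball are the means of complementary caps, so they lie on a diameter. The marginal density along that diameter is log-concave. Its optimal two-point codebook is thus unique (Graf & Luschgy 2000, Theorem 5.1), and hence symmetric. $\square$

Given a coordinate plane, let $c^t$ be obtained by rotating every center of $c$ through the angle $t$ in that plane, about the center of its ball. Put $\Delta_t(c)=f_{c^t}+f_{c^{-t}}-2f_c$.

**Lemma 2.** *Let $k_0<k\le M$. There is $t_0>0$ such that the following hold on $\mathcal M_k$, for $0<t\le t_0$.*

*(a) $1-s(c,c')\ge\gamma\rho(c,c')$.*

*(b) The Lipschitz constant $L$ of $c\mapsto Z(c)$ satisfies $\Pr(L\ge x)\le Ce^{-\gamma x^2}$.*

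*(c) For each $c$ there is a coordinate plane for which $\|f_{c^t}-f_{c^{-t}}\|\ge\gamma t$.*

*(d) $\|\Delta_t(c)\|\le Ct^{3/2}$. With probability at least $1-2e^{-x}$, the supremum of $|Z(\Delta_t(c))|$ over all $c$ and all coordinate planes is at most $Ct^{3/2}\{\sqrt{\log(1/t)}+\sqrt x\}$.*

**Proof:** By compactness, the cell masses, the distances between centers, and their distances from the boundary of the support are bounded below on $\mathcal M_k$.

(a) Put $\beta=1-s(c,c')$. We may assume that $\beta$ is below the lower bound for cell masses. Each cell $A$ of $c$ has a partner $A'$ in $c'$ with $P(A'\mid A)\ge1-\beta$. The points lying outside the partner of their cell have mass at most $\beta$. So every cell of $c'$ is a partner, the pairing is a bijection, and $P(A\triangle A')\le\beta$. The means of $A$ and $A'$ differ by at most $C\beta$.

(b) Apply (F2) to the functions $(f_c-f_{c'})/\rho(c,c')$, which are uniformly bounded on the support.

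(c) Some ball contains two centers, so some center $a$ is at least $\gamma$ from its $z_i$. For a suitable plane, its rotated images satisfy $|a^t-a^{-t}|\ge\gamma t$. On a ball of fixed radius about $a$, the function $f_{c^t}-f_{c^{-t}}$ is affine with gradient $2(a^t-a^{-t})$.

(d) We have $|\Delta_t(c)|\le Ct$ on the support. Points farther than $Ct$ from all bisecting hyperplanes of $c$ keep the same center under both rotations, and there $|\Delta_t(c)|\le Ct^2$. The other points have mass at most $Ct$. This gives the norm bound, and (F2) gives the rest. $\square$

**Proof of the upper bound in Theorem 4:** Since $\Psi_{k_0}=1$, it suffices by Theorem 2 to bound $\Pr(\Psi_k\ge1-\epsilon)$ for $k_0<k\le M$. The idea is that a split can agree only if its own noise is nearly flat at the optimum of the whole sample.

Put $\lambda=(r-1)^{-1/2}$, $u=u_1$, $v=v_1$ and $w=\arg\max W$. Then $u$ maximizes $W_1+\lambda W$ and $v$ maximizes $W-\lambda W_1$. Comparing $v$ with $w$ shows that $W_1(v)\le W_1(w)$; if $\lambda=0$, then $v=w$. Let $L$ be the Lipschitz constant of $W_1$. For every $c\in\mathcal M$,
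$$W_1(c)+\lambda W(c)\le W_1(u)+\lambda W(u)\le W_1(w)+L\rho(u,v)+\lambda W(w).\tag{7}$$

Take $c=w^{\pm t}$, using the plane given by Lemma 2(c) for $w$. Let $H_t$ be the supremum in Lemma 2(d) for $W$. The two differences $W(w)-W(w^{\pm t})$ are nonnegative and their sum is at most $H_t$. So (7) gives
$$\max_\pm\{W_1(w^{\pm t})-W_1(w)\}\le L\rho(u,v)+\lambda H_t.$$
The left side equals $\frac12|W_1(w^t)-W_1(w^{-t})|+\frac12W_1(\Delta_t(w))$.

Call the split *close* if $1-s(u,v)\le2\epsilon$. By Lemma 2(a), a close split satisfies
$$|W_1(w^t)-W_1(w^{-t})|\le C\epsilon L+2\lambda H_t+|W_1(\Delta_t(w))|.$$
Given $W$, the difference on the left is centered normal with standard deviation at least $\gamma t$. The right side has mean at most $C(\epsilon+\lambda H_t+t^{3/2})$.

For a standard normal $N$ and any $Y\ge0$, possibly dependent on $N$,
$$\Pr(|N|\le Y)\le\inf_{x>0}(x+EY/x)=2\sqrt{EY}.$$
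Therefore
$$q:=\Pr(\text{close}\mid W)\le C\big(\epsilon/t+\sqrt t+\lambda H_t/t\big)^{1/2}.\tag{8}$$

It remains to choose $t$. Put $\zeta=\eta/(1+\eta)$ if $B<\infty$, and $\zeta=1$ otherwise. Then $\zeta\ge\epsilon/2$. For finite $r$ we also have $\epsilon I/r\le\sqrt\zeta$, because $\log(1+x)\le x/\sqrt{1+x}$. For a small constant $\kappa$, let
$$y=\kappa\sqrt\zeta,\qquad t=\epsilon y^{-1/3}.$$
If $\epsilon\le\kappa^4/4$, then $t\le y\le\kappa$.

Apply Lemma 2(d) with $x=\kappa I$, and note that $\lambda^2\le2/r$. Outside an event of probability $2e^{-\kappa I}$, determined by $W$,
$$\lambda H_t/t\le C\sqrt{t\log(1/t)}+C\sqrt{t\kappa I/r}\le Cy^{1/3}.$$
If $r=\infty$, the left side is zero and no event is excluded. Now (8) gives $q\le Cy^{1/6}$. Fix $\kappa\le\min(t_0,1/24)$ so small that this implies $q\le\frac14\zeta^{1/12}$.

If $B=\infty$, then $1-\Psi_k\ge2\epsilon(1-q)>\epsilon$. If $B<\infty$, then $\Psi_k\ge1-\epsilon$ requires at least half of the splits to be close. Given $W$ they are independent, so this has probability at most
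$$2^Bq^{B/2}\le\zeta^{B/24}=e^{-I/24}.$$
Summing over $k$ bounds the limiting error by $3Me^{-\kappa I}$. Since $I\ge\log(1/\epsilon)$, the prefactor is absorbed when $\epsilon_0$ is small. $\square$

**Proof of the lower bound in Theorem 4:** By Theorem 2 it suffices to bound $\Pr(\Psi_k>1-\epsilon)$ from below, for $k=k_0+1$. We shift $W$ so as to thin the data near one cutting plane.

Take $z_1=0$, and let $c^*$ cut $S_1$ in the direction of the first axis. If $c$ cuts $S_i$ in direction $e$, then on the support
$$f_c=f_{c_0}+\big(2\mu|e\cdot(x-z_i)|-\mu^2\big)1_{S_i}.$$
Let $\theta=\theta(c)\in[0,\pi/2]$ be the angle between $\pm e$ and the first axis if $i=1$. Put $\theta(c)=\pi/2$ otherwise. Two cuts of one ball at an angle $\vartheta$ have $s=1-2(\vartheta/\pi)(1-\vartheta/\pi)$. Hence
$$\rho(c,c^*)\le C\theta(c),\qquad 1-s(c,c')\le\theta(c)+\theta(c').\tag{9}$$

Let $G_\delta=\{x\in S_1:|x_1|\le\delta\}$ and $g_\delta=1_{S_1}-\delta^{-1}1_{G_\delta}$. We claim that, for $\delta$ at most a constant $\delta_0$,
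$$\|g_\delta\|^2\le C/\delta,\qquad \langle g_\delta,f_{c^*}-f_c\rangle\ge\gamma\,\theta\min(1,\theta/\delta).\tag{10}$$
The first bound is immediate. If $c$ cuts another ball and $\delta\le\mu/2$, the inner product is at least $\mu^2/k_0$.

If $c$ cuts $S_1$, the term $1_{S_1}$ contributes zero. We may rotate so that $e=(\cos\theta,\sin\theta,0,\ldots,0)$. Averaging over the sign of $x_2$ gives
$$\int_{G_\delta}(|e\cdot x|-|x_1|)\,dP=\int_{G_\delta}(|x_2|\sin\theta-|x_1|\cos\theta)_+\,dP-(1-\cos\theta)\int_{G_\delta}|x_1|\,dP.$$
The region where $|x_2|\ge1/2$ and $|x_1|\le\frac14\sin\theta$ contributes at least $\gamma\theta\min(\theta,\delta)$ to the first term. The second term is at most $C\theta^2\delta^2\le C\delta\,\theta\min(\theta,\delta)$. This proves (10).

There is nothing to prove if $B=r=\infty$. Three cases remain.

*Case 1: $B<\infty$ and $\eta\le\epsilon^{1/4}$.* No shift is needed. By symmetry, $u_1$ and $v_1$ are independent, each with a uniform ball and a uniform direction. Both have $\theta<\epsilon/2$ with probability at least $(\gamma\epsilon^{d-1})^2$.

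The splits are independent and identically distributed given $W$. By Jensen's inequality, all $B$ of them have this property with probability at least $(\gamma\epsilon^{d-1})^{2B}$. Then $\Psi_k>1-\epsilon$ by (9). Since $I\ge\frac14B\log(1/\epsilon)$, the bound follows.

*Case 2: $B<\infty$ and $\epsilon^{1/4}<\eta<1$.* Here $B>r$. Put $\delta=r/B=\epsilon/\eta<\epsilon^{3/4}$.

For $c$ cutting $S_1$, choose the sign of $e$ so that $e_1=\cos\theta$, and write
$$f_c-f_{c^*}=\sum_{j=2}^de_j\varphi_j+R_c,\qquad\varphi_j=2\mu\,\mathrm{sgn}(x_1)\,x_j1_{S_1}.$$
The remainder is $O(\theta)$ on the wedge between the two cuts, which has mass $O(\theta)$, and is $O(\theta^2)$ elsewhere. For all other $c$, put $R_c=f_c-f_{c^*}$. In every case $|R_c|\le C\theta$ and $\|R_c\|\le C\theta^{3/2}$. Applying (F2) on dyadic ranges of $\theta$,
$$E\sup_{c\ne c^*}\frac{|Z(R_c)|}{\theta(c)^{5/4}}\le C\sum_{j\ge0}2^{-j/4}\sqrt{j+1}<\infty.$$
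So this supremum is at most a constant with probability at least $1/2$.

The inequality of Šidák (1967) states that, for centered jointly Gaussian variables, the event $|Y_1|\le a_1$ is positively correlated with the event that $|Y_i|\le a_i$ for all $i\ge2$. Apply it $d-1$ times, using a countable dense set of codebooks. With probability at least $\gamma\eta^{d-1}$, the supremum is bounded as above and also $|Z(\varphi_j)|\le\eta$ for all $j$.

On this event, whenever $\theta\ge\epsilon/2$,
$$|Z(c)-Z(c^*)|\le C\theta(\eta+\theta^{1/4})\le C\theta\min(1,\theta/\delta).$$
The last step uses $\eta=\epsilon/\delta<1$ and $\delta<\epsilon^{3/4}$.

Take $g=\Lambda g_\delta$ for a large constant $\Lambda$. By (6) and (10), the maximizer has $\theta<\epsilon/2$ on this event. As in Case 1,
$$\Pr\nolimits_g(\Psi_k>1-\epsilon)\ge(\gamma\eta^{d-1})^{2B}.$$
Since $r\|g\|^2\le CB$, inequality (4) gives
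$$\Pr(\Psi_k>1-\epsilon)\ge(\gamma\eta^{d-1})^{4B}e^{-CB}\ge e^{-CI}.$$

*Case 3: $r<\infty$, and either $B=\infty$ or $\eta\ge1$.* Here $I\ge(\log2)\,r/\epsilon$. For a small $\delta$, take
$$g=\sum_{j=0}^Jg_{2^j\delta},$$
where $J$ is the largest integer with $2^J\delta\le\delta_0$. Then $\|g\|^2\le C/\delta$.

If $\theta(c)\ge2^j\delta$ with $j\le J$, then (10) gives $\langle g,f_{c^*}-f_c\rangle\ge\gamma(j+1)\theta$. By (6) and (9), this can hold at a maximizer only if the Lipschitz constant of its white noise is at least $\gamma(j+1)$. Also $\theta\le C2^J\delta$ always. Lemma 2(b) now shows that both maximizers satisfy
$$E_g\theta\le\delta+C\sum_{j\ge0}2^j\delta\,e^{-\gamma j^2}\le C\delta.$$

Choose $\delta$ to be a small constant multiple of $\epsilon$. Then $E_g(1-\Psi_k)\le\epsilon/2$ by (9), and (5) gives
$$\Pr(\Psi_k>1-\epsilon)\ge\tfrac14e^{-Cr/\epsilon}\ge e^{-CI}.\qquad\square$$
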